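# The least bias of conservative CVaR estimators at smooth cost distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical bounds on the optimality gap of a risk-averse stochastic program rely on risk estimators that are upward biased for every cost distribution. For conditional value-at-risk (CVaR), the two-sample estimator of van Beesten, Koning and Morton has this guarantee, but at smooth distributions its bias from $N$ draws is at least of order $1/N$. We determine how far this can be improved, for every finite mixture of CVaRs other than the mean and a fixed budget of $N$ i.i.d. draws. We require the guarantee for all integrable distributions, and measure accuracy on distributions with bounded second moment and a positive $C^3$ density near the relevant quantiles. Among estimators with mean squared error $O(1/N)$, the least worst-case bias is of exact order $N^{-2}(\log N)^{-5/4}$. The lower bound already holds at normal distributions with unit variance. We also find the sharp trade-off between bias and added noise. The same rate holds for the optimality gap when there are finitely many decisions, a separated optimum and bounded eighth moments.

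**Keywords** Stochastic programming · Conditional value-at-risk · Optimality gap estimation · Bias–variance trade-off

## 1 Introduction

Let $\hat x$ be a candidate solution of the risk-averse stochastic program
$$z^*:=\min_{x\in\mathcal X}\rho(f_x),$$
where $f_x$ is the random cost of decision $x$. Throughout, the risk measure is
$$\rho=\sum_{\alpha\in\mathcal A}\mu_\alpha\,\mathrm{CVaR}_\alpha, \tag{1}$$
where $\mathcal A\subset[0,1)$ is finite, $\mathcal A\neq\{0\}$, and the weights $\mu_\alpha$ are positive and sum to one.

The multiple replications procedure [14] bounds the gap $G=\rho(f_{\hat x})-z^*$ by averaging independent copies of an upward biased estimator. Averaging reduces the variance but leaves the bias unchanged, so the bias limits how tight the bound can become.

Van Beesten, Koning and Morton [2] construct an upward biased estimator of $\rho(f_{\hat x})$ from two samples. They prove for risk measures (1) that its bias tends to zero. At smooth distributions, this bias is at least of order $1/N$, where $N$ is the total number of draws. We ask how much of it is forced by the guarantee, when the estimator may be an arbitrary function of $N$ i.i.d. draws.

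The answer depends on the *noise* $\sigma$ of the estimator. This is its root mean square distance from the unbiased estimator that would be available if the quantiles were known. Consider distributions with bounded second moment and a positive $C^3$ density near those quantiles, as defined in Section 2. For fixed $\varepsilon>0$ and $N^{-1+\varepsilon}\le\sigma\le1$, we show that
$$\text{least worst-case bias}\;\asymp\;\frac{1}{\sigma\,N^{5/2}(\log N)^{5/4}}. \tag{2}$$
A mean squared error of order $1/N$ allows $\sigma\asymp N^{-1/2}$. Thus the bias in [2] can be reduced to order $N^{-2}(\log N)^{-5/4}$ at that accuracy, and no further.

Section 3 proves the lower bound. It holds along a single exponential family, such as $\mathcal N(\theta,1)$, so measuring the bias only at smoother distributions would not help. Section 4 constructs an estimator that attains the bound. Section 5 carries the rate over to the optimality gap for finite $\mathcal X$ with a separated optimum.

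## 2 Conservative risk estimators

### 2.1 Setting: a global guarantee and local accuracy

Let $Y$ have law $P$ and distribution function $F$. For a level $\alpha\in(0,1)$, put
$$\psi(u):=(1-\alpha)u+\mathbb E(Y-u)^+ .$$
This function is convex, with right derivative $F-\alpha$, and $\min\psi=(1-\alpha)\mathrm{CVaR}_\alpha(Y)$ [15]. Hence $\rho(Y)=\min_u\mathbb E\,r(Y,u)$, where
$$r(y,u):=\mu_0y+\sum_{\alpha>0}\mu_\alpha\Big(u_\alpha+\frac{(y-u_\alpha)^+}{1-\alpha}\Big)$$
and $\mu_0=0$ if $0\notin\mathcal A$. The vector $u^*$ of quantiles is a minimizer.

An estimator $T$ is a possibly randomized function of $N$ i.i.d. draws. It is *upward biased* if it is integrable and $\mathbb E_PT\ge\rho(P)$ for **every** $P$ with finite mean. *Downward biased* is defined in the same way. Writing $\mathbb E^N$ for the sample mean, set
$$\operatorname{bias}(T,P):=\mathbb E_PT-\rho(P),\qquad \operatorname{noise}(T,P):=\big\|T-\mathbb E^N r(Y,u^*)\big\|_{2}.$$

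We evaluate these quantities on a class $\mathcal P$ that depends on a constant $\Lambda\ge1$. A law belongs to $\mathcal P$ if $\mathbb EY^2\le\Lambda$ and the following holds at the quantile $q$ of each positive level in $\mathcal A$. On $[q-1/\Lambda,q+1/\Lambda]$, the law has a $C^3$ density $p$ with
$$p\ge1/\Lambda,\qquad |p^{(i)}|\le\Lambda\quad(0\le i\le3).$$
We take $\Lambda$ large enough that $\mathcal N(\theta,1)\in\mathcal P$ for $|\theta|\le2$. On $\mathcal P$, a mean squared error of $O(1/N)$ is equivalent to noise $O(N^{-1/2})$.

### 2.2 Existing literature

The estimator of [2] is $\hat z_{n,m}=\mathbb E^n r(Y,u_m^*)$, where $u_m^*$ consists of the empirical quantiles of an independent sample of size $m$. Each positive level contributes $\mu_\alpha\mathbb E[\psi(u^*_{m,\alpha})-\psi(q_\alpha)]/(1-\alpha)$ to its bias. For $P\in\mathcal P$, the central limit theorem for quantiles and Fatou's lemma therefore give
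$$\liminf_{m\to\infty}m\cdot\operatorname{bias}(\hat z_{n,m},P)\ge\sum_{\alpha>0}\frac{\mu_\alpha\,\alpha}{2p(q_\alpha)}>0. \tag{3}$$
Averaging over different splits of the data does not change this.

Ko, Russo and Shyamalkumar [11] show that CVaR has no distribution-free unbiased estimator, and they derive the leading bias of empirical CVaR. Bootstrap corrections [1, 10] and analytic corrections for data-driven optimization [9] target the leading bias term, without a distribution-free guarantee on the sign of what remains. Randomized multilevel estimators [3] remove bias under regularity conditions. They use an unbounded random number of draws, so they fall outside our model.

General lower bounds on the variance needed to reduce the magnitude of the bias appear in [5, 7]. Our bound is caused by the constraint on its sign (Remark 2). We know of no earlier quantitative lower bound for this problem, and of no earlier fixed-budget estimator that keeps the guarantee with bias $o(1/N)$ on $\mathcal P$.

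We borrow two ideas from functional estimation. One is approximation by polynomials of logarithmic degree [4, 13]. The other is estimation of Taylor terms by products over independent batches; see, e.g., [12].

## 3 A lower bound for every conservative estimator

Let $\gamma$ be continuous and strictly increasing. Suppose that
$$dP_\theta=e^{\theta\gamma}\,dP_0/M(\theta),\qquad M(\theta):=\mathbb E_0e^{\theta\gamma(Y)},$$
defines a member of $\mathcal P$ for all $\theta$ near zero. The family $\mathcal N(\theta,1)$ is an example.

**Theorem 1 (Lower bound).** *There are $c>0$ and $N_0$, depending only on $\rho$ and the family, such that the following holds for $N\ge N_0$ and $1/N\le\sigma\le1$. Put $R=\sqrt{(\log N)/N}$. If $T$ is upward or downward biased and $\operatorname{noise}(T,P_\theta)\le\sigma$ for all $|\theta|\le R$, then*
$$\sup_{|\theta|\le R}|\operatorname{bias}(T,P_\theta)|\ge\frac{c}{\sigma N^{5/2}(\log N)^{5/4}}.$$

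The idea is to perturb the density on a very short interval. The response of CVaR changes abruptly as the quantile moves across this interval. The linear response of $\mathbb ET$ cannot change that quickly. To preserve the sign of the bias, the mismatch must be covered either by bias already present at $P_\theta$ or by a quadratic response, and a quadratic response costs noise.

*Proof.* Averaging $T$ over permutations and over its randomization preserves its expectation and does not increase its noise. So let $T$ be symmetric and nonrandomized.

Fix a positive level $\alpha\in\mathcal A$ and put $\kappa=\mu_\alpha/(1-\alpha)$. Let $q_\theta$ be the $\alpha$-quantile of $P_\theta$. We have
$$\partial_\theta F_\theta(q_0)\big|_{\theta=0}=\operatorname{Cov}_0(\gamma(Y),1\{Y\le q_0\})<0.$$
By the implicit function theorem, $q'_\theta$ lies between two positive constants for $\theta$ near zero.

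Put $L=\log N$ and $h=\delta/\sqrt{NL}$, where $\delta$ is a small constant. Constants $C$ in this proof do not depend on $\delta$, $\sigma$ or $T$. For small $\delta$, the interval $[q_{-R/2},q_{R/2}]$ contains $\lceil L\rceil$ disjoint intervals $[y_j-h,y_j+h]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$, and let
$$\chi_j(y)=\chi((y-y_j)/h),\qquad \nu_j(dy)=\chi_j''(y)\,dy.$$
The signed measure $\nu_j$ has zero mass and zero first moment, and $\int(y-u)^+\nu_j(dy)=\chi_j(u)$. The functions $a_j=d\nu_j/dP_\theta$ are centered and have disjoint supports, and $\|a_j\|^2\le Ch^{-3}$ in $L^2(P_\theta)$.

*Step 1: some perturbation has a small quadratic response.* The Hoeffding decomposition [8] under $P_\theta$ is the orthogonal sum
$$T=\mathbb E_\theta T+\sum_{i\ge1}\sum_{|S|=i}T_i(Y_S),$$
where $T_i$ is centered in each argument. Sample means have no components of order $i\ge2$, so
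$$\sum_{i\ge2}\binom Ni\|T_i\|^2\le\sigma^2. \tag{4}$$
Define
$$H_j(\theta):=\binom N2\int T\,d(\nu_j^{2}\otimes P_\theta^{N-2})=\binom N2\langle T_2,a_j\otimes a_j\rangle .$$
Differentiating the integral in $\theta$, which is permitted in an exponential family, gives
$$H_j'(\theta)=3\binom N3\big\langle T_3,\,a_j\otimes a_j\otimes(\gamma-\mathbb E_\theta\gamma)\big\rangle .$$
The tensors for different $j$ are orthogonal. By Bessel's inequality and (4),
$$\sum_jH_j(\theta)^2\le C\sigma^2N^2h^{-6},\qquad \sum_jH_j'(\theta)^2\le C\sigma^2N^3h^{-6}.$$
With suprema and integrals over $[-R,R]$,
$$\sup H_j^2\le\frac1{2R}\int H_j^2+2\int|H_jH_j'|\le2\sqrt N\int H_j^2+\frac1{\sqrt N}\int (H_j')^2 .$$
Summing over $j$ gives $\sum_j\sup H_j^2\le C\sqrt L\,\sigma^2N^2h^{-6}$. There are at least $L$ indices, so one of them satisfies
$$\sup_{|\theta|\le R}|H_j(\theta)|\le CL^{-1/4}\sigma Nh^{-3}. \tag{5}$$
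Fix this $j$.

*Step 2: the linear response is wrong somewhere.* Let $g(\theta):=N\int T\,d(\nu_j\otimes P_\theta^{N-1})$. We claim that, for small enough $\delta$,
$$|g(\theta)-\kappa\chi_j(q_\theta)|>\kappa/8\quad\text{for some }|\theta|\le R. \tag{6}$$

We have $g(\theta)=\mathbb E_\theta S$ for the statistic $S=N\int T(y,Y_2,\dots,Y_N)\,\nu_j(dy)$. Under $P_0$ we have $\|T\|_2\le C$, so $\|S\|_2\le CNh^{-3/2}\le N^2$ for large $N$. Thus $g$ extends analytically to a complex neighborhood of zero. For $|\theta|\le2R$, Cauchy–Schwarz gives
$$|g(\theta)|\le N^2\Big(\frac{M(2\operatorname{Re}\theta)}{|M(\theta)|^2}\Big)^{(N-1)/2}\le N^2e^{CN|\theta|^2}\le N^C.$$
By Cauchy's estimates, a Taylor polynomial $\pi$ of degree $k\le CL$ is within $\kappa/8$ of $g$ on $[-R,R]$.

Suppose that (6) fails. Then $|\pi(\theta)-\kappa\chi_j(q_\theta)|\le\kappa/4$ on $[-R,R]$, and so $|\pi|\le2\kappa$ there. The parameters with $q_\theta=y_j$ and $q_\theta=y_j+h$ lie in $[-R/2,R/2]$ and are at most $Ch$ apart. Between them, $\pi$ changes by at least $\kappa/2$.

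Bernstein's polynomial inequality [6, Ch. 4] states that
$$|\pi'(\theta)|\le k(R^2-\theta^2)^{-1/2}\max_{[-R,R]}|\pi| .$$
It follows that $1/2\le Chk/R\le C\delta$, which is false for small $\delta$. Fix such a $\delta$, and a $\theta$ satisfying (6).

*Step 3: perturb in both directions.* For a small constant $\eta\in(0,1]$, let
$$|s|=\frac{\eta L^{1/4}h^3}{N\sigma},\qquad z=|s|\sqrt N\,h^{-3/2}.$$
Since $\sigma\ge1/N$, we have $|s|/h^2=o(1)$ and $z\le N^{-1/4}$. In particular, $P_\theta+s\nu_j$ is a probability law for large $N$.

The perturbation changes $\psi$ into $\psi+s\chi_j$. This convex function has derivative $O(|s|/h)$ at $q_\theta$, and second derivative at least $1/(2\Lambda)$ within $1/\Lambda$ of $q_\theta$. The mean and the other CVaRs in (1) do not change, because $\chi_j$ vanishes near the other quantiles. Therefore
$$\rho(P_\theta+s\nu_j)=\rho(P_\theta)+s\kappa\chi_j(q_\theta)+O(s^2/h^2).$$
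Expanding the product measure gives
$$\mathbb E_{P_\theta+s\nu_j}T=\mathbb E_\theta T+sg(\theta)+s^2H_j(\theta)+\sum_{i\ge3}\binom Nis^i\langle T_i,a_j^{\otimes i}\rangle .$$
By (5), $s^2|H_j(\theta)|\le C\eta|s|$. By (4) and Cauchy–Schwarz, the last sum is bounded in absolute value by
$$\sigma\Big(\sum_{i\ge3}\frac{(Cz^2)^i}{i!}\Big)^{1/2}\le C\sigma z^3=C\eta L^{1/4}z|s|=o(|s|).$$
So for small $\eta$, large $N$ and either sign of $s$,
$$\Big|\operatorname{bias}(T,P_\theta+s\nu_j)-\operatorname{bias}(T,P_\theta)-s\big(g(\theta)-\kappa\chi_j(q_\theta)\big)\Big|\le\kappa|s|/16.$$
If $|\operatorname{bias}(T,P_\theta)|\le\kappa|s|/16$, then by (6) one sign of $s$ gives a positive bias and the other a negative bias. This contradicts the assumption on $T$. Since $|s|=\eta\delta^3N^{-5/2}L^{-5/4}/\sigma$, the theorem follows. ∎

*Remark 1.* The proof uses the sign guarantee only at the laws $P_\theta+s\nu_j$. For the normal family, these have $C^\infty$ densities whose ratio to a normal density tends to one uniformly.

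## 4 An estimator that attains the bound

**Theorem 2 (Matching upper bound).** *Fix $\varepsilon\in(0,1/2)$. There are $C$ and $N_0$, depending only on $\rho,\Lambda,\varepsilon$, with the following property. For $N\ge N_0$ and $N^{-1+\varepsilon}\le\sigma\le1$, there are an upward biased estimator $T^+$ and a downward biased estimator $T^-$ such that, for all $P\in\mathcal P$,*
$$\operatorname{noise}(T^\pm,P)\le\sigma,\qquad |\operatorname{bias}(T^\pm,P)|\le\frac{C}{\sigma N^{5/2}(\log N)^{5/4}}.$$

Theorems 1 and 2 together give (2). The choice $\sigma=(N\log N)^{-1/2}$ shows that an upward bias of $o(N^{-2})$ is possible with the same asymptotic variance as when the quantiles are known.

As in [2], an independent sample selects a bound on $\rho$ that holds for all $P$ and can be estimated without bias. In [2] that bound is linear in $P$. We use a high-order expansion of a smoothed version of $\psi$, together with an estimable bound on its error. Until the end of the proof we fix one positive level $\alpha$, with quantile $q$, and estimate $\min\psi$.

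### 4.1 Construction

**Lemma 1 (Quantile estimator).** *For large $m$ there is a statistic $\hat q$ of $m$ draws, bounded by a constant, such that uniformly on $\mathcal P$,*
$$\mathbb P(|\hat q-q|>t)\le Ce^{-cmt^2}\quad(t>0),\qquad|\mathbb E\hat q-q|\le Cm^{-3/2}.$$

*Proof.* Choose $B$ with $|q|\le B-1$ throughout $\mathcal P$. For $i\in\{-1,0,1\}$, take the order statistic of rank $\lceil\alpha m+i\sqrt m\rceil$ and clip it to $[-B,B]$. It can be represented as $J(U_i)$, where $J$ is the clipped quantile function and $U_i$ is a uniform order statistic. By Hoeffding's inequality, $\mathbb P(|U_i-\alpha|>t)\le Ce^{-cmt^2}$.

The function $J$ is bounded, and is $C^3$ near $\alpha$, with uniform bounds. So for all $t\in(0,1)$ we have $|J(t)-q|\le C|t-\alpha|$, and $J(t)$ differs from its quadratic Taylor polynomial at $\alpha$ by at most $C|t-\alpha|^3$.

The moments of orders $0,1,2$ of $\sqrt m(U_i-\alpha)$ converge to $1$, $i$ and $i^2+\alpha(1-\alpha)$. This limiting $3\times3$ matrix is invertible. Hence there are bounded weights $c_i$, independent of $P$, with $\sum c_i=1$ and $\sum c_i\mathbb E(U_i-\alpha)^l=0$ for $l=1,2$. Take $\hat q=\sum c_iJ(U_i)$. ∎

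**Parameters.** With constants $A,A_1\ge1$ to be chosen, set
$$n=\lfloor N/5\rfloor,\quad k=2\lceil\log n\rceil,\quad h=\frac A{\sqrt{nk}},\quad\lambda=\frac1{4\Lambda},\quad b=\frac{A_1}{\sigma n^{5/2}k^{5/4}}.$$
We take $N$ large enough that $h\le n^{-1/2}\le\lambda$ and $8nb\le\lambda$.

**Smoothing.** Let the Fourier transform of $K$ be smooth, even, $[0,1]$-valued, supported in $[-1,1]$ and equal to one near zero. Then $K$ decays rapidly, $\int K=1$, and all its moments of positive order vanish. Fourier inversion and two integrations by parts give
$$|K^{(j)}(x)|\le\min\{1,\;C(j+1)^2(1+|x|)^{-2}\}. \tag{7}$$
Let $\psi_h(u)=\int K(t)\psi(u-ht)\,dt$ and $D=\psi-\psi_h$. Direct calculation gives, for $j\ge2$,
$$\psi_h^{(j)}(u)=h^{1-j}\,\mathbb E K^{(j-2)}\Big(\frac{u-Y}h\Big),\qquad D(u)=h\,\mathbb E\,w\Big(\frac{u-Y}h\Big), \tag{8}$$
where $w(x)=-\int K(t)(t-|x|)^+dt$. The function $w$ is Lipschitz, and $w$ and $w'$ decay faster than any power. We set $w'(0)=0$.

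**Target quantities.** Given a center $\hat u$ and a step $d$, put $I=[\hat u-\lambda,\hat u+\lambda]$ and $\omega(t)=(1+n(t-\hat u)^2)^{-1}$. Define
$$\Phi_l=\sum_{j=0}^{k-1}\psi_h^{(j+l)}(\hat u)\frac{d^j}{j!}\quad(l=0,1),\qquad\Delta=\frac{d^k}{h^kk!},$$
$$Q=2\int_I\omega\,\big(h^{-1}D^2+h(D')^2\big),\qquad \mathcal E=\Delta+b(1+2nd^2)+\frac Qb+\frac{\Phi_1^2}\lambda .$$
All terms of $\mathcal E$ are nonnegative, since $k$ is even. With $\phi_t(y)=(w,w')((t-y)/h)\in\mathbb R^2$, we have $Q=\mathbb E\,\Gamma(Y_1,Y_2)$ for the positive semidefinite kernel
$$\Gamma(y,y')=2h\int_I\omega(t)\langle\phi_t(y),\phi_t(y')\rangle\,dt .$$

**Recipe.** Form five blocks of $n$ draws.

1. Apply Lemma 1 to block 1 to obtain $\hat u$.

2. Split block 2 into $k$ batches of size $\lfloor n/k\rfloor$. Apply Lemma 1 to each to obtain $\hat q_i$, and put $d_i=\hat q_i-\hat u$.

3. Let $\hat\psi$ and $\hat\psi_h$ be the empirical versions of $\psi$ and $\psi_h$ on block 3. Let $\hat Q$ be the average of $\Gamma$ over pairs of distinct draws in that block. Put
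$$\hat\Phi_l=\sum_{j=0}^{k-1}\hat\psi_h^{(j+l)}(\hat u)\frac{d_1\cdots d_j}{j!},\qquad W=|\hat\Phi_0|+\mathbb E^n|Y|,$$
where $\mathbb E^n$ refers to block 3.

4. Repeat steps 2 and 3 on blocks 4 and 5, marking the results with tildes. With $\tilde F$ the empirical distribution function of block 5, put
$$V=\Big(\frac{4|\tilde d_1|}\lambda-3\Big)^++\sum_\pm\Big(1\mp\frac{\tilde F(\hat u\pm\lambda)-\alpha}{\lambda^2}\Big)^++\sup_I\Big(2-\frac{\tilde\psi_h''}\lambda\Big)^+ .$$

5. Return $S^\pm=\hat\Phi_0\pm\hat{\mathcal E}$, where
$$\hat{\mathcal E}=\frac{d_1\cdots d_k}{h^kk!}+b(1+2nd_1d_2)+\frac{\hat Q}b+\frac{\hat\Phi_1\tilde\Phi_1}\lambda+VW.$$

The term $VW$ protects the guarantee at irregular distributions. Because the $d_i$ are bounded, (7) and (8) imply the crude bound
$$|\hat\Phi_0|+|\hat{\mathcal E}|+VW\le e^{C\log^2n}(1+\mathbb E^n|Y|). \tag{9}$$
In particular, $S^\pm$ is integrable whenever $Y$ is.

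### 4.2 Validity

Write $\mathbb E_*$ for expectation given $\hat u$, and $\|\cdot\|_*$ for the corresponding $L^2$ norm. From now on, $d=\mathbb E_*d_1$ and $v=\hat u+d=\mathbb E\hat q_1$. By independence,
$$\mathbb E_*\hat\Phi_l=\Phi_l,\qquad\mathbb E_*\hat{\mathcal E}=\mathcal E+\mathbb E_*V\,\mathbb E_*W. \tag{10}$$

**Lemma 2 (Distribution-free error bound).** *For every $P$ with finite mean, $|\Phi_0-\min\psi|\le\mathbb E_*\hat{\mathcal E}$.*

*Proof.* Consider the conditions
$$|d|\le\lambda,\qquad F(\hat u-\lambda)<\alpha<F(\hat u+\lambda),\qquad\psi_h''\ge\lambda\text{ on }I. \tag{11}$$
If one of them fails, Jensen's inequality gives $\mathbb E_*V\ge1$. Since $(1-\alpha)\mathbb EY\le\min\psi\le\mathbb EY^+$, we also have $\mathbb E_*W\ge|\Phi_0-\min\psi|$. The claim then follows from (10).

Now assume (11). Any $u\in I$ lies in an interval $I'\subset I$ of length $h$, on which $\omega(u)\le3\omega$. From $|D(u)|\le h^{-1}\int_{I'}|D|+\int_{I'}|D'|$ we get
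$$D(u)^2\le2\int_{I'}\big(h^{-1}D^2+h(D')^2\big).$$
Hence $\omega(u)D(u)^2\le3Q$, and
$$|D(u)|\le\frac b{\omega(u)}+\frac{\omega(u)D(u)^2}{4b}\le b\big(1+n(u-\hat u)^2\big)+\frac Qb. \tag{12}$$
By (7), (8) and Taylor's theorem,
$$|\psi_h(v)-\Phi_0|\le h\Delta,\qquad|\psi_h'(v)-\Phi_1|\le\Delta. \tag{13}$$
Since $v\in I$, it follows that $\min\psi\le\psi_h(v)+D(v)\le\Phi_0+\mathcal E$.

For the other direction, (11) gives a minimizer $v+t\in I$ of $\psi$, and $|t|\le2\lambda\le1/2$. Using $\psi_h''\ge\lambda$, (12) and (13),
$$\psi(v+t)\ge\Phi_0-\Delta+\Phi_1t+\Big(\frac\lambda2-2nb\Big)t^2-b(1+2nd^2)-\frac Qb .$$
The coefficient of $t^2$ is at least $\lambda/4$, so the right side is at least $\Phi_0-\mathcal E$. ∎

Consequently, for every $P$ with finite mean,
$$0\le\pm(\mathbb ES^\pm-\min\psi)\le2\,\mathbb E\hat{\mathcal E}. \tag{14}$$

### 4.3 Quality

**Lemma 3 (Bias and noise).** *For a suitable $A$, uniformly on $\mathcal P$ and for large $N$,*
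$$\mathbb E\hat{\mathcal E}\le Cb,\qquad\|\hat\Phi_0-\hat\psi(q)\|_2\le Cn^{-1+\varepsilon/2},\qquad\|\hat{\mathcal E}\|_2\le C\big(n^{-1+\varepsilon/2}+\sigma/A_1\big).$$
*Neither $A$ nor $C$ depends on $A_1$ or $\sigma$.*

*Proof. Step 1: choice of $A$.* Put $\zeta=|\hat u-q|$ and $\tau=\|d_1\|_*/h$. By Lemma 1, $\sqrt n\,\zeta$ is sub-Gaussian, and
$$|v-q|\le C(k/n)^{3/2},\qquad\tau\le(Ck+\sqrt{kn}\,\zeta)/A,$$
with constants independent of $A$. Hence $\|\tau\|_{2k}\le Ck/A$ and $\mathbb Ee^{8\tau}\le Ce^{Ck/A}$. Since $k!\ge(k/e)^k$, we can fix $A$ so large that
$$\|\tau^k/k!\|_2\le n^{-4},\qquad\mathbb Ee^{8\tau}\le Cn^\varepsilon. \tag{15}$$
From here on, constants may depend on $A$.

*Step 2: localization.* The event $\zeta>\lambda/2$ has probability at most $Ce^{-cn}$ and is independent of block 3. By (9), its contribution to each asserted bound is smaller than any power of $n$. All remaining estimates are on the event $\zeta\le\lambda/2$. There, every $u\in I$ is at distance at least $2\lambda$ from the ends of the interval on which $p$ is smooth. For $u\in I$,
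$$\mathbb E(1+|u-Y|/h)^{-2}\le Ch,\quad|D(u)|\le Ch^5,\quad|D'(u)|\le Ch^4,\quad\psi_h''(u)\ge3\lambda. \tag{16}$$

The first bound follows from $p\le\Lambda$. For the next two, expand $\psi(u+x)$ and $\psi'(u+x)$ to degrees four and three. The remainders are $O(|x|^5)$ and $O(|x|^4)$ for all $x$, by smoothness for $|x|\le2\lambda$ and by $|\psi'|\le1$ otherwise. Integration against $K$ removes the nonconstant polynomial terms. The last bound holds because (8) gives $\psi_h''(u)=p(u)+O(h)$.

Next we show that $V=0$ outside an event of conditional probability at most $e^{-n^{1/3}}$.

- The first term of $V$ vanishes except with probability $Ce^{-cn/k}$, by Lemma 1.
- The middle terms vanish except with probability $Ce^{-cn}$, by Hoeffding's inequality, since $\pm(F(\hat u\pm\lambda)-\alpha)\ge2\lambda^2$.
- For the last term, $\tilde\psi_h''(u)$ is an average of variables bounded by $1/h$, with variance at most $C/h$. By Bernstein's tail inequality and (16), it is below $5\lambda/2$ with probability at most $e^{-cnh}$. It is also $h^{-2}$-Lipschitz in $u$, so a union bound over $O(h^{-2})$ grid points suffices.

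By (9) and conditional independence, $VW$ is therefore also negligible in $L^2$.

*Step 3: the mean of $\hat{\mathcal E}$.* We have $\Delta\le\tau^k/k!$ and $\mathbb E\,nd^2\le C$. By (16) and $\int\omega\le\pi n^{-1/2}$,
$$Q\le Ch^9n^{-1/2}\le Cn^{-5}k^{-9/2}\le Cb^2.$$
Also $v\in I$, so (13) and (16) give
$$|\Phi_1|\le\Delta+|F(v)-\alpha|+Ch^4\le\Delta+C(k/n)^{3/2}.$$
Since $b\ge n^{-5/2}k^{-5/4}$, (10) and (15) yield $\mathbb E\hat{\mathcal E}\le Cb$.

*Step 4: the Taylor terms.* Given $\hat u$, the difference $\hat\psi(\hat u)-\hat\psi(q)$ has mean $O(\zeta^2)$ and variance at most $\zeta^2/n$. The difference $\hat\psi(\hat u)-\hat\psi_h(\hat u)$ has mean $O(h^5)$ and variance $O(h^2/n)$. Averaging over $\hat u$, we find that $\hat\psi_h(\hat u)-\hat\psi(q)$ has $L^2$ norm $O(1/n)$.

For $1\le j\le k$,
$$\|\hat\psi_h^{(j)}(\hat u)\|_*\le Cj^2(1+\tau)\,n^{-1/2}h^{1-j}.$$
For $j\ge2$, this follows from (7), (8) and the first bound in (16). For $j=1$, the variance is $O(1/n)$, the mean is $O(\zeta+h^4)$, and $\zeta\le h\tau+n^{-1/2}$.

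Multiplying by $\|d_1\cdots d_j\|_*=(h\tau)^j$ and summing gives
$$\|\hat\Phi_0-\hat\psi_h(\hat u)\|_*\le Cn^{-1}e^{2\tau},\qquad\|\hat\Phi_1\|_*\le Cn^{-1/2}e^{2\tau}.$$
With (15), this proves the second assertion. It also bounds the $L^2$ norm of $\hat\Phi_1\tilde\Phi_1$ by $Cn^{-1+\varepsilon/2}$. The first two terms of $\hat{\mathcal E}$ have norms at most $n^{-4}$ and $Cbk=o(1/n)$.

*Step 5: the quadratic term.* Let $\|\Gamma\|$ be the norm of $\Gamma$ in $L^2(P^2)$. As an operator, $\Gamma$ is positive semidefinite, so $\|\Gamma1\|^2\le\|\Gamma\|\langle1,\Gamma1\rangle=\|\Gamma\|Q$. The variance formula for U-statistics [8] gives
$$\|\hat Q\|_*^2\le Q^2+\frac4n\|\Gamma1\|^2+\frac4{n^2}\|\Gamma\|^2\le\Big(Q+\frac{2\|\Gamma\|}n\Big)^2 .$$
Since $|\phi_t(y)|\le C(1+|t-y|/h)^{-3}$, (16) implies, for $t,t'\in I$,
$$\mathbb E\,|\phi_t(Y)||\phi_{t'}(Y)|\le Ch(1+|t-t'|/h)^{-1}.$$
Therefore
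$$\|\Gamma\|^2\le Ch^4\iint_{I^2}\frac{\omega(t)\,dt\,dt'}{(1+|t-t'|/h)^2}\le Ch^5n^{-1/2}.$$
We conclude that
$$\|\hat Q/b\|_*\le Cb+Cn^{-5/2}k^{-5/4}/b=Cb+C\sigma/A_1,$$
which completes the third assertion. ∎

*Proof of Theorem 2.* Average $S^\pm$ over the five cyclic shifts of the blocks. Multiply by $\mu_\alpha/(1-\alpha)$, sum over the positive levels, and add $\mu_0\mathbb E^NY$. Call the result $T^\pm$.

By (14), its bias has the required sign for every $P$ with finite mean. By Lemma 3, the bias is $O(b)$ on $\mathcal P$.

The same operations turn $\hat\psi(q)$ into $\mathbb E^Nr(Y,u^*)$, up to an $L^2$ error of $O(1/N)$ caused by at most four unused draws. So the noise is at most $C(n^{-1+\varepsilon/2}+\sigma/A_1)$. This is at most $\sigma$ if $A_1\ge2C$ and $N$ is large. ∎

*Remark 2.* The sign guarantee is what causes the lower bound. The statistic $\hat\Phi_0$ does not depend on $b$, so we may apply Lemmas 2 and 3 to it with $\sigma=1$. Dropping $\hat{\mathcal E}$ thus gives an estimator with bias $O(N^{-5/2}(\log N)^{-5/4})$ and noise $o(N^{-1/2})$ on $\mathcal P$. At mean squared error $O(1/N)$, the guarantee therefore multiplies the least bias by a factor of order at least $\sqrt N$.

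*Remark 3.* The purpose of $T^\pm$ is to show that Theorem 1 is sharp. Its tuning uses $\Lambda$, and our value of $N_0$ is very large. Outside $\mathcal P$, the estimator keeps its guarantee but may be highly conservative.

## 5 Extension to the optimality gap

Let $\mathcal X$ be a fixed finite set with at least two elements. We observe $N$ i.i.d. copies of the cost vector $(f_x)_{x\in\mathcal X}$. A gap estimator $\hat G$ is *upward biased* if it is integrable and $\mathbb E\hat G\ge G$ for every integrable cost vector.

Let $\mathcal C$ be the class of cost vectors for which:

- each $f_x$ has its law in $\mathcal P$ and satisfies $\mathbb Ef_x^8\le\Lambda$;
- there is a unique optimal decision, and every other decision is worse by at least $1/\Lambda$.

The gap estimator of [2] subtracts a downward biased estimator of $z^*$ from $\hat z_{n,m}$. By (3), its bias on $\mathcal C$ is at least of order $1/N$.

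**Theorem 3 (Least bias of a gap estimator).** *Fix $\Lambda$, and then $\Sigma$, sufficiently large. Consider the upward biased gap estimators whose mean squared error on $\mathcal C$ is at most $\Sigma/N$. As $N\to\infty$, their least worst-case bias on $\mathcal C$ is of exact order $N^{-2}(\log N)^{-5/4}$.*

*Proof. Lower bound.* Let the costs be independent. Take $f_{\hat x}=Y$, give one other decision $x'$ the law $\mathcal N(-2,1)$, and give any remaining decisions the law $\mathcal N(2,1)$.

For every law of $Y$ we have $G\ge\rho(Y)-\rho(f_{x'})$. Hence $\hat G+\rho(f_{x'})$ is a randomized upward biased estimator of $\rho(Y)$. If $Y\sim\mathcal N(\theta,1)$ with $|\theta|\le1$, then equality holds and the cost vector lies in $\mathcal C$. Theorem 1 applies with $\sigma=CN^{-1/2}$.

*Upper bound.* Split the sample into halves, with empirical means $\mathbb E^{(1)}$ and $\mathbb E^{(2)}$. Let $(\tilde x,\tilde u)$ minimize $\mathbb E^{(1)}r(f_x,u)$, with $\tilde u$ consisting of empirical quantiles. On the second half, compute the estimators of Theorem 2 with $\sigma=N^{-1/2}$, and
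$$Z=\Big(\mathbb E^{(2)}r(f_{\tilde x},\tilde u)-\min_{x\ne\tilde x}\min_u\mathbb E^{(2)}r(f_x,u)\Big)^+ .$$
The statistic $Z$ is a variant of the gap estimator of [2], applied to $\tilde x$. Put
$$\hat G=T^+(f_{\hat x})-T^-(f_{\tilde x})+Z.$$
Given the first half, Jensen's inequality shows that the expectation of $Z$ is at least
$$\Big(\rho(f_{\tilde x})-\min_{x\ne\tilde x}\rho(f_x)\Big)^+=\rho(f_{\tilde x})-z^*.$$
Hence $\hat G$ is upward biased.

Now let the cost vector lie in $\mathcal C$, and put
$$\eta=\max_{i,x}\sup_u\big|\mathbb E^{(i)}r(f_x,u)-\mathbb E\,r(f_x,u)\big|.$$
Let $F_x$ be the distribution function of $f_x$, and $F_x^{(i)}$ its empirical versions. Then $\eta\le C\sum_{i,x}\int|F_x^{(i)}-F_x|$. The Marcinkiewicz–Zygmund inequality gives
$$\|F_x^{(i)}(t)-F_x(t)\|_6\le CN^{-1/2}\big(F_x(t)(1-F_x(t))\big)^{1/6}.$$
The right side is integrable in $t$ by the eighth moment bound, so $\|\eta\|_6\le CN^{-1/2}$.

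We have $\rho(f_{\tilde x})\le z^*+2\eta$ and $\mathbb E^{(2)}r(f_{\tilde x},\tilde u)\le z^*+3\eta$, so $Z\le4\eta$. If $4\eta<1/\Lambda$, then $\tilde x$ is optimal and $Z=0$. Thus $\mathbb EZ\le C\,\mathbb E\eta^6=O(N^{-3})$. Finally,
$$\hat G-G=\big(T^+(f_{\hat x})-\rho(f_{\hat x})\big)-\big(T^-(f_{\tilde x})-\rho(f_{\tilde x})\big)-\big(\rho(f_{\tilde x})-z^*\big)+Z.$$
Each term has $L^2$ norm $O(N^{-1/2})$. The first two have expectations $O(N^{-2}(\log N)^{-5/4})$ by Theorem 2, and the third bracket is nonnegative. This proves the upper bound. ∎

The upper bound in Theorem 3 uses the separation of the optimum. For a continuous decision set, estimating $z^*$ may force a larger bias, and we leave that rate open. We also leave open the rate for spectral risk measures whose mixing measure has no atoms, since Theorem 1 exploits an atom.
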